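\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}_\epsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\RH}{\mathcal{RH}_\infty}

\begin{document}

\title{Compositional MIMO Nyquist Plots: Nonexistence and an Order-Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nyquist plot of a scalar network is assembled from those of its components by adding, multiplying and inverting complex numbers. We ask whether square multivariable components have planar plots for which the same arithmetic, applied to sets, is a correct sufficient test of nonsingularity. We first prove that this cannot be achieved exactly. For $m\ge2$, no assignment of bounded sets to complex $m\times m$ matrices contains the spectrum, draws scalar matrices as points, and is subadditive and submultiplicative. We then show that an arbitrarily small tolerance makes a correct test possible. For each $\epsilon\in(0,1]$ we give an explicit plot that draws a scalar to within $\epsilon$ in log-magnitude and signed phase, and magnifies the nonscalar part of a matrix by $5/\sqrt{\epsilon}$. It yields a correct test for every expression in sums, products and inverses, of any size and in any dimension. The order $\epsilon^{-1/2}$ is optimal as $\epsilon\to0$, already for cactus networks of $2\times2$ components. For disks centered on the real axis, which discard the sign of the phase, no tolerance is needed and the factor $60$ suffices. Sufficient graphical stability conditions for networks of stable components follow.
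\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{uch} of the usefulness of the Nyquist plot comes from its agreement with block diagram algebra. For single-input single-output (SISO) systems, parallel, cascade and feedback connections become sums, products and reciprocals of points in the plane. When the components are uncertain, the points become regions and the rules stay the same.

For multi-input multi-output (MIMO) systems, the eigenloci decide stability \cite{MacFarlane} but obey no such rules. Several substitutes have been developed. The gain composes well and carries no phase. The sectorial phase \cite{Chen} bounds the eigenvalues of a product of two factors, but the bound cannot be iterated. Ponomarev \cite{Ponomarev} propagates gain and phase bounds through block diagrams by adding a correction at each product. The scaled relative graph (SRG) \cite{Ryu,Chaffey} has sum and product rules under chord and arc hypotheses, and it cannot tell phase lead from phase lag.

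The $\theta$-symmetric SRG restores the sign of the phase. For two components, its separation is equivalent to that of the Davis--Wielandt shells \cite{Zhang}. Yang, Chen and Qiu \cite{Yang}, whose paper is our starting point, propose it as a MIMO Nyquist plot and use it to analyze cyclic and cactus networks. Their rules still require compatible angles, and their cactus procedure enlarges the regions by chord and arc hulls in every layer.

This leaves a basic question. Can each component be drawn once, with its phase, so that the rest of the analysis is SISO arithmetic? If the drawing must be conservative, can the conservatism be paid once, independently of the network? We answer both questions.
\begin{enumerate}[1)]
\item No bounded plot of $m\times m$ matrices, $m\ge2$, contains the spectrum, is exact on scalars, and obeys the sum and product rules. On a Banach algebra such a plot exists if and only if the algebra is commutative modulo its radical (Theorem \ref{thm:nogo}). Even a correct test for all cactus networks is impossible if the real gains and one nonreal gain are drawn exactly (Theorem \ref{thm:nogo2}).
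\item If scalars may be drawn with a gain and phase tolerance $\epsilon\in(0,1]$, there is an explicit plot for which set arithmetic is a correct test for all expressions. It magnifies the nonscalar part of each component by $5/\sqrt\epsilon$ (Theorems \ref{thm:core} and \ref{thm:sharp}).
\item No plot improves on the order $\epsilon^{-1/2}$ as $\epsilon\to0$, even for cactus networks with $m=2$ (Theorem \ref{thm:sharp}).
\item Disks with real centers need no tolerance, and magnification by $60$ suffices (Theorem \ref{thm:real}). Thus the obstruction lies in the exact representation of lead and lag.
\end{enumerate}

Axioms for planar enclosures go back at least to Johnson \cite{Johnson}, who characterized the numerical range. The Aupetit--Zem\'anek theorem \cite{Aupetit} characterizes commutativity modulo the radical by subadditivity or submultiplicativity of the spectral radius. Theorem \ref{thm:nogo} differs in allowing arbitrarily large bounded enclosures of the spectrum. The comparison of scalar and matrix uncertainty is also the subject of $\mu$-analysis, where diagonal scaling is exact for three blocks \cite{Packard} and arbitrarily conservative in general \cite{Treil}. We know of no earlier size-independent bound of the kind in 2) and 4).

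Our proofs use the SRG rules of \cite{Ryu,Yang} and the idea, from circular arithmetic \cite{Gargantini}, of enclosing a product of disks in a disk. The study of tree recursions through invariant domains of one-variable maps is borrowed from work on graph polynomials \cite{Peters}.

Section \ref{sec:prelim} collects background, and Section \ref{sec:arith} formulates the problem. Section \ref{sec:nogo} proves the nonexistence results. Sections \ref{sec:tol} and \ref{sec:real} construct the two plots, and Section \ref{sec:dyn} applies them to dynamic networks. Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

We write $j=\sqrt{-1}$, $\Ch=\C\cup\{\infty\}$, $\DD=\{z:|z|<1\}$ and $\D(c,r)=\{z:|z-c|\le r\}$. The inner product is $\langle x,y\rangle=x^Hy$, and $\|\cdot\|$ is the Euclidean or spectral norm. The spectrum is $\Lambda(\cdot)$, and $\RH^{m\times m}$ is the set of real rational proper stable transfer matrices. Operations on sets are elementwise. The tolerance set is
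\[
\E=\{e^w: w\in\C,\ |w|\le\epsilon\}.
\]

\section{Preliminaries}\label{sec:prelim}

For nonzero $u,y\in\C^m$, put
\[
\angle_\theta(u,y)=\arccos\frac{\mathrm{Re}\langle u,e^{-j\theta}y\rangle}{\|u\|\|y\|}.
\]
The set $\mathrm{SRG}_\theta(A)$ of \cite{Yang} consists of the points $\frac{\|Au\|}{\|u\|}e^{j(\theta\pm\angle_\theta(u,Au))}$, $u\neq0$, read as $0$ if $Au=0$. If $c\in e^{j\theta}\mathbb R$, then $\mathrm{SRG}_\theta(A)\subset\D(c,r)$ if and only if $\|A-cI\|\le r$.

A \emph{circular region} is a set
\[
\CC=\{z\in\Ch: q_0+2q_1\mathrm{Re}(e^{-j\theta}z)+q_2|z|^2\ge0\}
\]
with real coefficients, $q_1\ge0$ and $q_1^2>q_0q_2$. It contains $\infty$ if and only if $q_2\ge0$. A pair of vectors $(u,y)$ \emph{lies in} $\CC$ if
\[
q_0\|u\|^2+2q_1\mathrm{Re}\langle u,e^{-j\theta}y\rangle+q_2\|y\|^2\ge0 .
\]
For a disk, the exterior of a disk and a half-plane, this reads, respectively,
\begin{equation}\label{eq:three}
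\begin{gathered}
\|y-cu\|\le r\|u\|,\qquad \|y-cu\|\ge r\|u\|,\\
\mathrm{Re}\langle u,e^{-j\theta}y\rangle\ge r\|u\|^2 .
\end{gathered}
\end{equation}
If $(u,y)$ lies in $\CC$, then $(y,u)$ lies in $\CC^{-1}$ and $(u,-y)$ lies in $-\CC$. We call $0\cdot\infty$ and $\infty+\infty$ \emph{indeterminate}.

The next lemma is the cyclic criterion of \cite[Theorem 4]{Yang}, adapted to regions that may be unbounded.

\begin{lemma}\label{lem:cycle}
Let $s_0,\dots,s_k\in\C^m$ be not all zero, with $s_k=s_0$. If $(s_{i-1},s_i)$ lies in a circular region $\CC_i$ for each $i$, then there are $z_i\in\CC_i$ whose product is $1$ or indeterminate.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We also use the Schwarz--Pick lemma and its consequence, Wiener's inequality: if $|\sum h_k\zeta^k|\le1$ on $\DD$, then $|h_k|\le1-|h_0|^2$ for $k\ge1$. The following facts are the area, convexity and growth theorems.

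\begin{lemma}[\cite{Duren}]\label{lem:univ}
Let $\phi:\DD\to\Ch$ be meromorphic and injective.
\begin{enumerate}[(i)]
\item There is a M\"obius map $\mu$ such that $\mu(\phi(\zeta))=\zeta^{-1}+\sum_{k\ge1}b_k\zeta^k$ with $\sum k|b_k|^2\le1$. In particular, the Schwarzian derivative satisfies $|S\phi(0)|=6|b_1|\le6$.
\item If $\phi$ has no pole, then $\phi(t\DD)$ is convex for $t\le2-\sqrt3$.
\item If $\phi$ has no pole, $\phi(0)=0$ and $|\phi'(0)|=1$, then $\frac{t}{(1+t)^2}\DD\subset\phi(t\DD)\subset\frac{t}{(1-t)^2}\DD$ for $0<t<1$.
\end{enumerate}
\end{lemma}

\section{Nyquist Arithmetic and Valid Plots}\label{sec:arith}

\subsection{Expressions}

An \emph{expression} $f$ is a finite tree with root $o$. Leaf $i$ carries a matrix $A_i\in\C^{m\times m}$, and the same matrix may sit at many leaves. Each node $v$ has a signal pair $(u_v,y_v)\in\C^m\times\C^m$ and a pair $(d_v,n_v)$ of polynomials in variables $z_i$, one for each leaf. There are five kinds of nodes.
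\begin{enumerate}[(i)]
\item \emph{Leaf:} $y_i=A_iu_i$ and $(d_i,n_i)=(1,z_i)$.
\item \emph{Sum} of $a,b$: $u_a=u_b=u_v$, $y_v=y_a+y_b$ and $(d_v,n_v)=(d_ad_b,\,n_ad_b+n_bd_a)$.
\item \emph{Product} of $a_1,\dots,a_k$, $k\ge2$: $u_{a_1}=u_v$, $u_{a_{i+1}}=y_{a_i}$, $y_v=y_{a_k}$ and $(d_v,n_v)=(\prod d_{a_i},\prod n_{a_i})$.
\item \emph{Negative} of $a$: $(u_v,y_v)=(u_a,-y_a)$ and $(d_v,n_v)=(d_a,-n_a)$.
\item \emph{Inverse} of $a$: $(u_v,y_v)=(y_a,u_a)$ and $(d_v,n_v)=(n_a,d_a)$.
\end{enumerate}
A \emph{solution at $v$} is a choice of signal pairs at $v$ and its descendants that obeys these rules. A nonzero solution at an inner node restricts to a nonzero solution at some child. The expression is \emph{well posed} if the only solution at $o$ with $u_o=0$ is zero.

If all inverses in $f$ exist as matrices, then $f$ has a matrix value $f(A)$, and every pair $(u,f(A)u)$ belongs to a solution. In that case, well-posedness of the expression $f^{-1}$ implies that $f(A)$ is nonsingular.

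We say that $f$ \emph{passes} with regions $\R_i\subset\C$ if $d_o(z)\ne0$ whenever $z_i\in\R_i$ for all $i$. This is a graphical test. It says that evaluating $f$ on the sets $\R_i$ in $\Ch$ meets no indeterminate form and produces a set without $\infty$. We call that set the \emph{resulting region}. At an inner node, $F_v$ denotes the corresponding operation on $\Ch$.

\begin{definition}
A \emph{plot} is a map $\N$ from $\C^{m\times m}$ to bounded subsets of $\C$. It is \emph{exact at $z$} if $\N(zI)=\{z\}$. It is \emph{valid} for a class of expressions if every expression in the class that passes with the regions $\N(A_i)$ is well posed.
\end{definition}

No continuity, convexity or unitary invariance is assumed.

\subsection{Networks}

A network of $N$ components with signed adjacency matrix $M\in\{0,\pm1\}^{N\times N}$ has the return difference
\begin{equation}\label{eq:ret}
I-(M\otimes I)\,\mathrm{diag}\{A_1,\dots,A_N\}.
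\end{equation}
A \emph{reduction} is a finite list of expressions, with leaves among $A_1,\dots,A_N,0,I$, whose well-posedness always implies that \eqref{eq:ret} is nonsingular. Every network has one. Indeed, each pivot in the block Gaussian elimination of \eqref{eq:ret} is an expression in which only earlier pivots are inverted. By induction, the inverses of the pivots form a reduction. Passing then amounts to an elimination carried out on regions.

Some networks need no repeated leaves. Write
\[
[X,W]=(X^{-1}+W)^{-1}.
\]
The signal equations of $[X,W]$ are those of a negative feedback loop with forward path $X$ and return path $W$, whether or not $X$ is invertible. A \emph{cactus expression} is a leaf, or has the form $[X,W]$, where $X$ is a leaf and $W$ is a sum of one or more terms, each a cactus expression or a product of such.

These expressions describe the cactus networks of \cite{Arcak,Yang} without self-loops. The leaf $X$ is a vertex, and the terms of $W$ are the loops attached to it on the side away from the root. Changing the signs of signals moves the negative edge of each loop to the required position. Well-posedness is then equivalent to nonsingularity of \eqref{eq:ret}.

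The following device converts sums and products into cactus expressions. With $\pm1$ standing for leaves $\pm I$, define the \emph{buffer}
\[
\mathcal B(W)=[1,[-1,[1,[1,[-1,[1,W]]]]]].
\]
For $g=\pm1$, the step from $W$ to $[g,W]$ maps $(d,n)$ to $(d+gn,gd)$ and $(u,y)$ to $(gu+y,u)$. The gains $1,-1,1$ therefore produce $(-d,n)$ and $(u,-y)$. Hence the buffer changes neither the polynomials nor the signal pair. It is a cactus expression whenever $W$ is a sum as above.

\section{Nonexistence of Exact Plots}\label{sec:nogo}

An exact MIMO counterpart of the Nyquist plot would have the following properties:
\begin{enumerate}[(P1)]
\item $\Lambda(A)\subset\N(A)$;
\item $\N(zI)=\{z\}$ for all $z\in\C$;
\item $\N(A+B)\subset\N(A)+\N(B)$;
\item $\N(AB)\subset\N(A)\N(B)$.
\end{enumerate}
The numerical range lacks only (P4), and the disk $\D(0,\|A\|)$ lacks only (P2).

All our negative results come from one recursion. Let $\lambda=e^{j\pi(\sqrt5-1)}$. For $0\le\delta\le\frac18$, put $\gamma=(1-\delta)\lambda$ and
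\[
H_\delta(X,Y)=\tfrac{\gamma}{2}\,YX+\left(1-\tfrac{\gamma}{2}\right)I .
\]
Let $W_0$ be a variable, and let $W_{k+1}$ be $H_\delta$ applied to two copies of $W_k$ in disjoint variables. Let $Q_k$ be the product of two such copies of $W_k$. Scalars near $1$ remain near $1$ under this recursion, whereas matrices near $I$ can escape.

\begin{lemma}\label{lem:scalar}
There are $r_0>0$ and a compact set $\Sg$, with $\D(1,r_0)\subset\Sg\subset\D(1,\frac14)$, such that for all $\delta\in[0,\frac18]$,
\[
H_\delta(\Sg,\Sg)+\D(0,\delta r_0)\subset\Sg .
\]
\end{lemma}
\begin{proof}
The polynomial $q(x)=H_0(x,x)$ has the fixed point $1$ with multiplier $\lambda$, whose rotation number is Diophantine. By Siegel's theorem \cite{Siegel}, there is a conformal map $h$ near $0$ with $h(0)=1$ and $q(h(\zeta))=h(\lambda\zeta)$. Put $\Sg=h(\D(0,s))$. For small $s$ we have $q(\Sg)=\Sg\subset\D(1,\frac14)$, and both $\Sg$ and $\log\Sg$ are convex by Lemma \ref{lem:univ}(ii). Choose $r_0$ with $\D(1,r_0)\subset\Sg$.

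If $x,y\in\Sg$, then $z=\exp(\frac12(\log x+\log y))\in\Sg$, so $H_0(x,y)=q(z)\in\Sg$. For $|e|\le r_0$, convexity gives
\[
H_\delta(x,y)+\delta e=(1-\delta)H_0(x,y)+\delta(1+e)\in\Sg .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matrix}
For every $\delta\in(0,\frac18]$ there are an integer $\ell$ and matrices $A_i\in\C^{2\times2}$, with $\|A_i-I\|\le6\sqrt\delta$, such that $-1\in\Lambda(Q_\ell(A))$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:nogo}
Let $\mathcal A$ be a unital complex Banach algebra. There is a map from $\mathcal A$ to bounded subsets of $\C$ satisfying (P1)--(P4) if and only if $\mathcal A$ is commutative modulo its radical. In particular, there is none on $\C^{m\times m}$ for $m\ge2$.
\end{theorem}
\begin{proof}
If $\mathcal A$ is commutative modulo its radical, then $\Lambda(A)$ is the set of values of the characters at $A$, so $\N=\Lambda$ works.

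Otherwise $\mathcal A$ has an irreducible representation of dimension at least two. Identify a two-dimensional subspace of the representation space with $\C^2$. By the Jacobson density theorem \cite{Aupetit}, there are $B_{kl}\in\mathcal A$, $k,l\in\{1,2\}$, that act on this subspace as the matrix units. For $A\in\C^{2\times2}$, put
\begin{equation}\label{eq:lift}
\widehat A=I+\sum\nolimits_{k,l}(A-I)_{kl}B_{kl}.
\end{equation}
Suppose that $\N$ satisfies (P1)--(P4), and let $C=\sum_{k,l}\sup|\N(B_{kl})|$. Then $\N(\widehat A)\subset\D(1,C\|A-I\|)$.

Choose $\delta\in(0,\frac18]$ with $6C\sqrt\delta\le r_0$, and take the $A_i$ of Lemma \ref{lem:matrix}. By (P2)--(P4) and Lemma \ref{lem:scalar}, we have $\N(Q_\ell(\widehat A))\subset\Sg\Sg$, which does not contain $-1$. But $Q_\ell(\widehat A)$ acts on $\C^2$ as $Q_\ell(A)$, so $-1$ is in its spectrum. This contradicts (P1).
\end{proof}

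For an algebra of matrices, the condition in Theorem \ref{thm:nogo} is simultaneous triangularizability \cite{Radjavi}. So an exact plot exists only when the problem splits into SISO problems. Weakening (P3) and (P4) to validity does not help.

\begin{theorem}\label{thm:nogo2}
Let $m\ge2$. A plot that is exact at every real number and at one nonreal number is not valid for cactus expressions.
\end{theorem}
\begin{proof}
Let $z_0$ be the nonreal number. Every complex gain equals $a+bz_0$ with real $a,b$. It is therefore realized by the cactus expression $\mathcal B(a+bz_0)$, whose resulting region is a single point.

Let the $B_{kl}$ be the matrix units of the leading $2\times2$ block, and choose $C$, $\delta$, $\ell$ and $A_i$ as in the preceding proof. In $[1,Q_\ell]$, replace each $H_\delta$ by $\mathcal B(H_\delta)$ and each variable by the buffer of the sum \eqref{eq:lift} for $A_i$. Then replace each nonreal gain by its realization. The result is a cactus expression. It passes because $-1\notin\Sg\Sg$. An eigenvector from Lemma \ref{lem:matrix} gives a nonzero solution with $u_o=0$.
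\end{proof}

\begin{remark}
No redefinition of the $\theta$-symmetric SRG can thus keep it bounded and exact on scalars while removing all side conditions and hull operations from \cite{Yang}. The counterexamples are large, so this conclusion concerns tests that must hold for networks of all sizes.
\end{remark}

\section{A Valid Plot with Signed Phase}\label{sec:tol}

\subsection{One Tolerance for Each Product}

For an expression $f$, let $f^+$ be the expression obtained by attaching one extra leaf to each product node. In every test, the extra leaves receive the region $\E$. A product receives only one such leaf, however many factors it has.

\begin{theorem}\label{thm:core}
Let $0<\epsilon\le1$, $c_i\in\C$ and $r_i\ge0$. Suppose that $f^+$ passes with the disks $\D(c_i,5r_i/\sqrt\epsilon)$ at the leaves of $f$. Then $f$ is well posed for every $m$ and all $A_i\in\C^{m\times m}$ with $\|A_i-c_iI\|\le r_i$.
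\end{theorem}

The proof measures the matrix signals at each node in the conformal coordinate of the scalar region at that node. At radius $t$, rounding to a circular region costs a relative amount of order $t^2$. The tolerance supplies a contraction of order $\epsilon$, which pays for it. The next two lemmas make this precise, and both are proved in the Appendix.

\begin{lemma}\label{lem:domains}
Suppose that an expression passes with the closures of bounded Jordan domains $\Omega_i$. Then each inner node $v$ can be given a domain $\Omega_v\subset\Ch$, conformally equivalent to $\DD$, with the following properties. The map $F_v$ is determinate on the product of the children's domains and sends it into $\Omega_v$, and $\infty\notin\Omega_o$. If all $\Omega_i$ are symmetric about the real axis, so are all $\Omega_v$.
\end{lemma}

Given base points $c_i\in\Omega_i$, let $c_v$ be the resulting value at $v$. Let $\phi_v:\DD\to\Omega_v$ be a conformal bijection with $\phi_v(0)=c_v$. For an inner node with children $a_1,\dots,a_k$, put
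\[
G_v=\phi_v^{-1}\circ F_v\circ(\phi_{a_1},\dots,\phi_{a_k}):\DD^k\to\DD .
\]
Since $G_v(0)=0$, the Schwarz lemma gives, for $0<t<1$,
\begin{equation}\label{eq:schwarz}
F_v\big(\phi_{a_1}(t\DD),\dots,\phi_{a_k}(t\DD)\big)\subset\phi_v(t\DD).
\end{equation}

\begin{lemma}\label{lem:round}
Let $0<\epsilon\le1$, $t=\sqrt\epsilon/5$, and let $\phi:\DD\to\Ch$ be meromorphic and injective. There is a circular region $\CC\subset\phi(t\DD)$ whose interior contains $\phi(g(t))$ for every holomorphic $g:\DD\to\DD$ such that $g(0)=0$ and
\begin{equation}\label{eq:slack}
e^w\phi(g(\DD))\subset\phi(\DD)\quad\text{for all }|w|<\epsilon .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Put $t=\sqrt\epsilon/5$. By compactness, the test still passes with slightly larger disks. So we may assume $r_i>0$ and take for $\Omega_i$ an open disk with center $c_i$ and radius larger than $r_i/t$. Give each extra leaf the domain $\exp(\epsilon\DD)$ and the base point $1$. Apply Lemma \ref{lem:domains} to $f^+$.

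We claim that each node $v$ of $f$ has a circular region $\CC_v\subset\phi_v(t\DD)$ such that, for every nonzero solution of $f$ at $v$, the pair $(u_v,y_v)$ is nonzero and lies in $\CC_v$. At a leaf, take $\CC_i=\D(c_i,r_i)$. For a negative or an inverse, take $-\CC_a$ or $\CC_a^{-1}$ and use \eqref{eq:schwarz}.

Let $v$ be a sum. Since $F_v$ is determinate, one of the two regions, say $\CC_b$, is a bounded disk. By \eqref{eq:schwarz}, $\CC_v=\CC_a+\CC_b$ is contained in $\phi_v(t\DD)$. Hence it is not all of $\Ch$, and so it is a circular region of the same kind as $\CC_a$. By \eqref{eq:three} and the triangle inequality, $(u_v,y_v)$ lies in $\CC_v$. If this pair is zero, then $u_b=0$ forces $y_b=0$, and so $y_a=0$. Both children then have zero pairs, and the solution is zero.

Let $v$ be a product of $a_1,\dots,a_k$, and let $\CC_v$ be the region given by Lemma \ref{lem:round} for $\phi_v$. Any points $z_i\in\CC_{a_i}$ have the form $z_i=\phi_{a_i}(t\alpha_i)$ with $\alpha_i\in\DD$. The function
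\[
g(\zeta)=G_v(\zeta\alpha_1,\dots,\zeta\alpha_k,0)
\]
satisfies \eqref{eq:slack}, because the last argument belongs to the extra leaf. Therefore
\begin{equation}\label{eq:inside}
z_1\cdots z_k=\phi_v(g(t))\in\mathrm{int}\,\CC_v .
\end{equation}
Suppose that some nonzero solution has a pair $(u_v,y_v)$ that is zero or does not lie in $\CC_v$. Then this pair lies in the circular region $\CC'=\Ch\setminus\mathrm{int}\,\CC_v$. The pairs of the children are not all zero, and together with $(y_v,u_v)$ they form a cycle. Lemma \ref{lem:cycle} gives $z_i\in\CC_{a_i}$ and $z'\in\CC'$ such that $z_1\cdots z_k\cdot(1/z')$ is $1$ or indeterminate. Since $z_1\cdots z_k$ is determinate, it equals $z'$ in either case. This contradicts \eqref{eq:inside} and proves the claim.

Finally, $\infty\notin\CC_o$, so no nonzero pair with $u_o=0$ lies in $\CC_o$. Hence $f$ is well posed.
\end{proof}

\subsection{The Plot and Its Optimality}

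The tolerances can be moved from the products to the leaves without accumulating.

\begin{lemma}\label{lem:move}
If $f$ passes with the regions $\E\R_i$, then $f^+$ passes with the regions $\R_i$, and the resulting region of $f^+$ is contained in that of $f$.
\end{lemma}
\begin{proof}
Fix $z_i\in\R_i$ and values $e^{w_v}$, $|w_v|\le\epsilon$, at the extra leaves. Assign numbers $\nu_v$ from the root downward, starting with $\nu_o=0$. A sum or a negative hands $\nu_v$ to its children, and an inverse hands down $-\nu_v$. A product hands $\nu_v$ to its first child, $w_v$ to its second, and $0$ to the others. Thus $|\nu_v|\le\epsilon$ at every node.

Let $(d_v^+,n_v^+)$ be the values of the polynomials of $f^+$. By induction from the leaves, the pair $(d_v,n_v)$ of $f$, evaluated at the points $e^{\nu_i}z_i$, is a nonzero multiple of $(d_v^+,e^{\nu_v}n_v^+)$. At the root this gives both assertions.
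\end{proof}

\begin{definition}
A plot has \emph{tolerance $\epsilon$ and inflation $K$} if
\[
\N(A)\subset\E\,\D(c,K\|A-cI\|)\quad\text{for all } A \text{ and all } c\in\C .
\]
\end{definition}

Such a plot draws $zI$ inside $z\E$, so $\epsilon$ measures its accuracy on SISO systems. The number $K$ measures its conservatism on MIMO systems. With $c_A=\frac1m\mathrm{tr}A$, define
\[
\N_\epsilon(A)=\E\,\D\Big(c_A,\ \frac{5}{\sqrt\epsilon}\,\|A-c_AI\|\Big).
\]

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item For every $m$ and $0<\epsilon\le1$, the plot $\N_\epsilon$ is valid for all expressions. It has tolerance $\epsilon$ and inflation $11/\sqrt\epsilon$. If $f$ passes with the regions $\N_\epsilon(A_i)$ and has a matrix value, then the resulting region contains $\Lambda(f(A))$.
\item There are absolute constants $\kappa,\epsilon_0>0$ with the following property. For $m\ge2$ and $0<\epsilon\le\epsilon_0$, every plot with tolerance $\epsilon$ and inflation $K$ that is valid for cactus expressions has $K\ge\kappa/\sqrt\epsilon$.
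\end{enumerate}
\end{theorem}
\begin{proof}
We first show (i). Validity follows from Lemma \ref{lem:move} and Theorem \ref{thm:core}. The inflation bound follows from $|c_A-c|\le\|A-cI\|$ and $\|A-c_AI\|\le2\|A-cI\|$. If $z\in\C$ is outside the resulting region, then by Lemma \ref{lem:move} the expression $(f^+-zI)^{-1}$ passes with the point $z$ at the new leaf. Theorem \ref{thm:core} shows that $f(A)-zI$ is nonsingular.

For (ii), consider the cactus expression obtained from $[1,Q_\ell]$ by replacing each $H_\delta$ by $\mathcal B(H_\delta)$. Each copy of $\mathcal B(H_\delta)$ has eight scalar leaves. At arguments $x,y\in\Sg$, its pair $(d,n)$ is polynomial in these eight gains and equals $(1,H_\delta(x,y))$ at their true values. Hence there are absolute constants $C_1,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\delta\le\frac18$, multiplying the gains by elements of $\E$ keeps $d\neq0$ and moves $n/d$ by at most $C_1\epsilon$.

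Put $\delta=C_1\epsilon/r_0$. Decrease $\epsilon_0$ so that $\delta\le\frac18$, $\E\D(1,r_0/2)\subset\Sg$ and $-1\notin\E\Sg\Sg$. Take $\ell$ and the leaves $\mathrm{diag}\{A_i,I\}$ from Lemma \ref{lem:matrix}, so that the expression is not well posed.

Suppose that $6K\sqrt\delta\le r_0/2$. Then the plots of these leaves lie in $\Sg$. By Lemma \ref{lem:scalar}, so does the region at every copy of $\mathcal B(H_\delta)$, and the expression passes. Validity therefore forces $K>r_0/(12\sqrt\delta)=\kappa/\sqrt\epsilon$, where $\kappa=r_0^{3/2}/(12\sqrt{C_1})$.
\end{proof}

\begin{remark}
For a cactus expression, passing is exactly robust nonsingularity of the scalar network. In a general reduction, the test treats repeated leaves as independent and can be more demanding than scalar robust nonsingularity. We make no claim about that additional loss, and there is no conflict with \cite{Treil}.
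\end{remark}

\section{A Valid Plot That Is Exact on Real Gains}\label{sec:real}

The counterexamples of Section \ref{sec:nogo} use a nonreal gain. Without one, the tolerance can be dropped.

\begin{theorem}\label{thm:real}
Let $c_i\in\mathbb R$ and $r_i\ge0$. If $f$ passes with the disks $\D(c_i,60r_i)$, then $f$ is well posed for every $m$ and all $A_i\in\C^{m\times m}$ with $\mathrm{SRG}_0(A_i)\subset\D(c_i,r_i)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Thus one magnification at the leaves replaces all chord and arc hulls of the SRG calculus. In particular, the plot $\D(c,60\|A-cI\|)$ with $c=\mathrm{Re}\,c_A$ is valid for all expressions and exact at every real number. By Theorem \ref{thm:nogo2}, for $m\geq2$ no valid plot is exact on a strictly larger set.

\section{Stability Analysis of Dynamic Networks}\label{sec:dyn}

Let $P_1,\dots,P_N\in\RH^{m\times m}$. The network is stable if \eqref{eq:ret}, with $A_i=P_i$, has an inverse in $\RH^{Nm\times Nm}$. Choose SISO models $p_i\in\RH$, for instance $p_i=\frac1m\mathrm{tr}P_i$, and put
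\[
\D_i(\omega,\epsilon)=\D\Big(p_i(j\omega),\frac5{\sqrt\epsilon}\|P_i(j\omega)-p_i(j\omega)I\|\Big).
\]
These disks form a tube around the Nyquist plot of $p_i$. In the tests below, the leaves $0$ and $I$ receive the points $0$ and $1$.

\begin{theorem}\label{thm:dyn}
Suppose that the SISO network with components $p_i$ is stable. Suppose also that for each $\omega\in[0,\infty]$ there are $\epsilon\in(0,1]$ and a reduction such that $f^+$ passes with the disks $\D_i(\omega,\epsilon)$ for every $f$ in the reduction. Then the MIMO network is stable.
\end{theorem}
\begin{proof}
For $\tau\in[0,1]$, let $\chi_\tau\in\RH$ be the determinant of \eqref{eq:ret} with $A_i=p_iI+\tau(P_i-p_iI)$. By Theorem \ref{thm:core}, $\chi_\tau$ has no zero on the extended imaginary axis. By the argument principle, the number of its right half-plane zeros does not depend on $\tau$. This number is zero at $\tau=0$, so $\chi_1^{-1}\in\RH$.
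\end{proof}

For a cactus network, the test is a single sweep toward a chosen root. Let $\mathcal Q_i$ index the loops attached to vertex $i$ on the side away from the root, and let $\mathcal V_q$ be the vertex set of loop $q$.

\begin{corollary}
For a cactus network without self-loops, the second hypothesis of Theorem \ref{thm:dyn} holds at $\omega$ if, for some $\epsilon\in(0,1]$, the recursion
\[
\R_i=\Big(\D_i(\omega,\epsilon)^{-1}+\sum_{q\in\mathcal Q_i}\E\prod_{k\in\mathcal V_q\setminus\{i\}}\R_k\Big)^{-1}
\]
meets no indeterminate form and gives a bounded region at the root.
\end{corollary}

Here each loop carries one tolerance, and no angles or hulls have to be chosen. Theorem \ref{thm:real} also covers nonlinear components.

\begin{corollary}
Suppose that all expressions of a reduction pass with the disks $\D(c_i,60r_i)$, where $c_i\in\mathbb R$. Let $\Phi_i:L_2^m\to L_2^m$ be such that $\Phi_i-c_iI$ has Lipschitz constant at most $r_i$, and put $\Phi=\mathrm{diag}\{\Phi_i\}$. Then $u=(M\otimes I)\Phi(u)+e$ has a unique solution for each $e\in L_2^{Nm}$, and the solution is a Lipschitz function of $e$.
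\end{corollary}
\begin{proof}
We use the standard separation argument for diagonal scalings \cite{Packard}. Put $C=\mathrm{diag}\{c_i\}$ and $R=\mathrm{diag}\{r_i\}$. By Theorem \ref{thm:real}, $L=(I-MC)^{-1}M$ exists. We let these matrices act blockwise.

Suppose that $x_i\in\C^N$, not all zero, satisfy $\|x_i\|\le r_i\|(Lx)_i\|$. Then there are $\Delta_i$ with $\|\Delta_i\|\le r_i$ and $\Delta_i(Lx)_i=x_i$. The vector $Lx$ is a nonzero null vector of \eqref{eq:ret} for $A_i=c_iI+\Delta_i$, contrary to Theorem \ref{thm:real}.

Hence the diagonals of $RLXL^TR-X$, for $X\ge0$ with $\mathrm{tr}X=1$, form a compact convex set that misses the nonnegative orthant. Separation gives a diagonal $D\geq0$ with $L^TRD^2RL<D^2$, which forces $D>0$. The equation
\[
x=(\Phi-C)\big(Lx+(I-MC)^{-1}e\big)
\]
for $x=\Phi(u)-Cu$ is therefore a contraction in the norm $\|Dx\|$.
\end{proof}

\section{Conclusions}\label{sec:concl}

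For $m\ge2$, a bounded plot cannot both reduce exactly to the SISO Nyquist plot and support its arithmetic on networks of all sizes. It can do so to any prescribed accuracy $\epsilon$, and the least possible inflation has order $\epsilon^{-1/2}$ as $\epsilon\to0$, uniformly in the dimension. If the sign of the phase is given up, a constant inflation is enough.

The constants $5$ and $60$ have not been optimized, and on a small network a $\theta$-symmetric SRG analysis with well chosen angles can be much tighter. We leave open whether one valid plot can be exact on real gains and also have a small tolerance on complex gains.

\appendix[Proofs of the Technical Results]

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
If some $s_i$ vanishes, the cycle contains a pair $(0,y)$ and another pair $(u,0)$ with $u,y\neq0$. Then one region contains $\infty$ and another contains $0$, which gives an indeterminate product.

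Otherwise let $\theta_i$ be the angle in the definition of $\CC_i$. Put $g_i=\|s_i\|/\|s_{i-1}\|$ and $\delta_i=\angle_{\theta_i}(s_{i-1},s_i)$. Since $q_1\ge0$, the region $\CC_i$ contains $g_ie^{j(\theta_i+\psi_i)}$ whenever $|\psi_i|\le\delta_i$. Apply the triangle inequality for angles to the vectors $e^{-j(\theta_1+\dots+\theta_i)}s_i$. It shows that the distance from $\sum\theta_i$ to $2\pi\mathbb Z$ is at most $\sum\delta_i$. As $\prod g_i=1$, the $\psi_i$ can be chosen to make the product equal to $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
Let $\xi\in\C$ and $T>0$. Say that a pair $(u,y)$ of vectors in $\C^2$ has \emph{type} $(\xi,T)$ if $y\ne u$ and
\[
y+u=\xi(y-u)+v,\quad v\perp y-u,\quad \|v\|=T\|y-u\| .
\]
Two pairs have the same type if and only if a nonzero multiple of a unitary matrix maps one to the other. Put
\[
P=\begin{bmatrix}\xi&-T\\T&\bar\xi\end{bmatrix},\qquad \tau=\frac1{|\xi|^2+T^2}.
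\]
The matrices $P$ and $P\pm I$ are commuting nonzero multiples of unitary matrices, and $P^{-1}=\tau P^H$. The pair $((P-I)e_1,(P+I)e_1)$ has type $(\xi,T)$. Hence so do $(s_0,s_1)$ and $(s_1,s_2)$, where
\[
s_0=(P-I)^2e_1,\quad s_1=(P^2-I)e_1,\quad s_2=(P+I)^2e_1 .
\]
If $Xs_0=s_1$ and $Ys_1=s_2$, then $y=H_\delta(X,Y)s_0$ satisfies $y-s_0=2\gamma Pe_1$. Moreover,
\begin{align*}
s_0&=P(P+P^{-1}-2I)e_1\\
&=(\xi+\tau\bar\xi-2)Pe_1+(1-\tau)TPe_2 .
\end{align*}
So for $\tau<1$, the pair $(s_0,y)$ has the type
\begin{equation}\label{eq:type}
\xi'=1+\frac{\xi+\tau\bar\xi-2}{\gamma},\qquad T'=\frac{1-\tau}{1-\delta}\,T .
\end{equation}

Every type $(\xi',T')$ arises in this way. Indeed, write $2+\gamma(\xi'-1)=\alpha+j\beta$ with real $\alpha,\beta$, and for $\tau\in(0,1)$ set
\[
\xi=\frac{\alpha}{1+\tau}+\frac{j\beta}{1-\tau},\qquad T=\frac{1-\delta}{1-\tau}\,T' .
\]
The quantity $\tau(|\xi|^2+T^2)$ tends to $0$ as $\tau\to0$ and to $\infty$ as $\tau\to1$, so it equals $1$ for some $\tau$.

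Start from $(\xi_0,T_0)=(0,1)$ and solve \eqref{eq:type} backward repeatedly, obtaining $(\xi_k,T_k)$ and $\tau_k$ for $k\ge1$. If $\tau_k\ge2\delta$ for all $k$, then $T_k\ge\frac{1-\delta}{1-2\delta}T_{k-1}$ tends to infinity, contradicting $T_k^2\le1/\tau_k$. So $\tau_\ell<2\delta\le\frac14$ for some $\ell$.

A pair of type $(\xi_\ell,T_\ell)$ has $\|y+u\|=\tau_\ell^{-1/2}\|y-u\|$. Thus $2\|u\|\ge(\tau_\ell^{-1/2}-1)\|y-u\|$, and
\[
\|y-u\|\le4\sqrt{\tau_\ell}\,\|u\|\le6\sqrt\delta\,\|u\| .
\]
Hence $y=Au$ for the matrix $A=I+(y-u)u^H/\|u\|^2$, which satisfies $\|A-I\|\le6\sqrt\delta$. By induction on $k$, every pair of type $(\xi_{\ell-k},T_{\ell-k})$ is an input-output pair of $W_k$ for suitable matrices within $6\sqrt\delta$ of $I$. The pairs $(e_1,e_2)$ and $(e_2,-e_1)$ have type $(0,1)$. Using them for the two copies of $W_\ell$ gives $Q_\ell(A)e_1=-e_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:domains}]
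On $\prod\Omega_i$ the polynomials $d_v,n_v$ have no common zero, since it would be a zero of $d_o$. Let $U_v\subset\Ch$ be the range of $n_v/d_v$. By the open mapping theorem, each $U_v$ is a domain. By compactness, $U_o$ is bounded.

We choose, from the root downward, a component $K_v$ of $\Ch\setminus U_v$ with nonempty interior, and put $\Omega_v=\Ch\setminus K_v$. Since $U_v$ is connected, $\Omega_v$ is a domain. Its complement is connected and has more than one point, so the Riemann mapping theorem applies. At a leaf, this procedure returns the given Jordan domain. Let $K_o$ be the component containing $\infty$.

Suppose that $K_v$ has been chosen, and let $v$ have children $a_1,\dots,a_k$. Represent $x_1,\dots,x_k,w\in\Ch$ by nonzero pairs $(d,n)$, and form
\[
T(x,w)=d_v(x)\,n_w-n_v(x)\,d_w .
\]
This is linear in the pair representing each argument. It is nonzero if and only if $F_v(x)$ is determinate and differs from $w$. Thus $T\ne0$ on $U_{a_1}\times\dots\times U_{a_k}\times K_v$.

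For fixed $x_2,\dots,x_k,w$ in these sets, $T$ is a nonzero linear form in its first argument. It has exactly one zero in $\Ch$, which depends continuously on the other arguments. The set $Z$ of these zeros is connected and misses $U_{a_1}$. It has nonempty interior, because the zero is a M\"obius function of $w$ when $x_2,\dots,x_k\notin\{0,\infty\}$. Let $K_{a_1}$ be the component of $\Ch\setminus U_{a_1}$ containing $Z$.

Now $T\ne0$ still holds with $\Omega_{a_1}$ in place of $U_{a_1}$. Treat $a_2,\dots,a_k$ in turn, keeping the domains already enlarged. In the end $T\ne0$ on $\prod\Omega_{a_i}\times K_v$, as required. If the leaf domains are symmetric, then so are all $U_v$ and $K_o$, and by induction so is each $Z$ and each chosen component.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Write $g(\zeta)=g_1\zeta+g_2\zeta^2+\cdots$ and $\eta=1-|g_1|$. We first show that $\eta>\epsilon/8$. Suppose to the contrary that $\eta\le\epsilon/8$.

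The function $V=\phi/\phi'=V_0+V_1\zeta+V_2\zeta^2+\cdots$ is holomorphic on $\DD$, including at a pole of $\phi$. From $(\log\phi)'=1/V$ and the chain rule for the Schwarzian derivative, we get $1=V'^2-2VV''-2V^2S\phi$. By continuity this holds on all of $\DD$, so Lemma \ref{lem:univ}(i) yields
\begin{equation}\label{eq:killing}
1\le|V_1|^2+4|V_0||V_2|+12|V_0|^2 .
\end{equation}
By \eqref{eq:slack}, $\Psi(\zeta,w)=\phi^{-1}(e^{\epsilon w}\phi(g(\zeta)))$ maps $\DD^2$ holomorphically into $\DD$. It satisfies $\Psi(\zeta,0)=g(\zeta)$ and
\begin{align*}
\partial_w\Psi(\zeta,0)&=\epsilon V(g(\zeta))\\
&=\epsilon\big(V_0+V_1g_1\zeta+(V_2g_1^2+V_1g_2)\zeta^2+\cdots\big).
\end{align*}
For $|\alpha|=|\beta|=1$, the function $h(z)=\Psi(z\alpha,z\beta)/z$ is bounded by $1$, and $h(0)=g_1\alpha+\epsilon V_0\beta$. Hence $\epsilon|V_0|\le\eta$ and $|h(0)|\ge1-2\eta$. By Wiener's inequality, each homogeneous part of $\Psi$ of degree at least two is bounded by $4\eta$ on the torus. The same bound then holds for its coefficients. Wiener's inequality for $g(z)/z$ gives $|g_2|\le2\eta\le\frac14$. Since $|g_1|\ge\frac78$, we obtain
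\[
|V_0|\le\tfrac18,\quad |V_1|\le\tfrac47,\quad |V_2|\le\left(\tfrac12+\tfrac17\right)\tfrac{64}{49}<0.85 .
\]
The right side of \eqref{eq:killing} is then below $0.94$, a contradiction.

Next apply the Schwarz--Pick lemma to $g(z)/z$. As $t\le\frac15$, it gives
\[
|g(t)|\le t\Big(1-\eta\,\frac{1-t}{1+t}\Big)\le s,\qquad s=t\Big(1-\frac{\epsilon}{12}\Big).
\]
Take $\mu$ from Lemma \ref{lem:univ}(i). By the Cauchy--Schwarz inequality, $|\mu(\phi(\zeta))-\zeta^{-1}|\le b$ for $|\zeta|\le t$, where $b=t/\sqrt{1-t^2}$. Since
\[
\frac1s-\frac1t\ge\frac{\epsilon}{12t}=\frac{25}{12}\,t>\frac{10}{\sqrt{24}}\,t\ge2b ,
\]
there is a number $\rho$ with $1/t+b<\rho<1/s-b$. Put $\CC=\mu^{-1}(\{z\in\Ch:|z|\ge\rho\})$, which does not depend on $g$. Its interior contains $\phi(\zeta)$ for all $|\zeta|\le s$. It is connected, contains $\phi(0)$ and misses the boundary of $\phi(t\DD)$. Hence $\CC\subset\phi(t\DD)$.
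\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Split every product into products of two factors, which changes neither the test nor well-posedness. Apply Lemma \ref{lem:domains} to open disks with centers $c_i$ and radii slightly larger than $60r_i$. The base points $c_v$ are real or infinite, so the sets $R_v=\phi_v(\frac1{60}\DD)$ are symmetric about the real axis.

For a nonzero pair $(u_v,y_v)$, let
\[
z_v=\frac{\|y_v\|}{\|u_v\|}\,e^{j\angle_0(u_v,y_v)},
\]
read as $0$ if $y_v=0$ and as $\infty$ if $u_v=0$. We claim that every nonzero solution at $v$ has a nonzero pair with $z_v\in R_v$. Since $\infty\notin R_o$, this proves the theorem. The claim holds at the leaves. A negative and an inverse send $z_a$ to $-\bar z_a$ and $1/\bar z_a$, so the claim passes through them by symmetry and \eqref{eq:schwarz}.

\emph{Sums.} One of the two domains, say $\Omega_b$, omits $\infty$. By Lemma \ref{lem:univ}(ii), $R_b$ is convex. If $u_v\ne0$, then $\mathrm{Re}\,z_v=\mathrm{Re}\,z_a+\mathrm{Re}\,z_b$. Also $\|u_v\|\,\mathrm{Im}\,z_v$ is the distance from $y_v$ to $\mathbb Ru_v$, and likewise for $a$ and $b$. Hence $|\mathrm{Im}\,z_v-\mathrm{Im}\,z_a|\le\mathrm{Im}\,z_b$. Thus $z_v-z_a$ lies on the chord from $z_b$ to $\bar z_b$, and $z_v\in R_a+R_b\subset R_v$. If $u_v=0$, the solution at $b$ is zero, and $z_v=z_a=\infty=F_v(z_a,c_b)\in R_v$.

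\emph{Products, first case.} Let $s_0,s_1,s_2$ be the three successive signals. Suppose that for one child, called $b$, the set $\phi_b(\frac1{15}\DD)$ omits both $0$ and $\infty$. Call the other child $a$. Since $\frac{15}{60}<2-\sqrt3$, Lemma \ref{lem:univ}(ii) shows that the symmetric set $\log(R_b/c_b)$ is convex. So with each point $z$, the set $R_b$ contains the arc about the origin from $z$ to $\bar z$ that crosses the half-axis of $c_b$.

The two signals of $b$ vanish together or not at all. Hence, if some $s_i$ is zero, the pair at $v$ is nonzero and $z_v=z_a\in\{0,\infty\}$. Then $z_v=F_v(z_a,c_b)\in R_v$. Otherwise $|z_v|=|z_a||z_b|$, and the arguments $\psi_a,\psi_b,\psi_v\in[0,\pi]$ of these three points are the sides of a spherical triangle:
\[
|\psi_v-\psi_a|\le\psi_b\le\psi_v+\psi_a\le2\pi-\psi_b .
\]
Therefore $z_v/z_a\in R_b$ if $c_b>0$, and $z_v/\bar z_a\in R_b$ if $c_b<0$. In both cases $z_v\in R_aR_b\subset R_v$.

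\emph{Products, second case.} Now both $\phi_a(\frac1{15}\DD)$ and $\phi_b(\frac1{15}\DD)$ meet $\{0,\infty\}$. Since $F_v$ is determinate, either both contain $0$ and $\Omega_a,\Omega_b$ omit $\infty$, or the same holds with $0$ and $\infty$ exchanged. Reversing the order of the signals and taking reciprocals reduces the latter situation to the former. Let $a$ be the first child.

Let $\alpha,\beta,\sigma$ be the zeros of $\phi_a,\phi_b,\phi_v$, so that $|\alpha|,|\beta|<\frac1{15}$. Put $B_\alpha(\zeta)=(\zeta-\alpha)/(1-\bar\alpha\zeta)$, and recall that $|B_\alpha(\zeta)|$ and $|\zeta|$ differ by at most $|\alpha|$. The function $B_\sigma\circ G_v$ vanishes when $\zeta=\alpha$ and when $\xi=\beta$. The Schwarz lemma in each variable gives
\begin{equation}\label{eq:cross}
|B_\sigma(G_v(\zeta,\xi))|\le|B_\alpha(\zeta)|\,|B_\beta(\xi)| .
\end{equation}
At the origin this yields $|\sigma|<\frac1{225}$, so $0\in R_v$.

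Since $R_a,R_b$ omit $\infty$, a nonzero solution has $s_0\ne0$. If $s_1=0$, then $s_2=0$ and $z_v=0\in R_v$. Otherwise $z_v=z_az'$ for some $z'$ with $|z'|=|z_b|$. Here $z_a=\phi_a(\zeta)$ with $|B_\alpha(\zeta)|<\frac1{60}+\frac1{15}=\frac1{12}$. In the same way $z_b\in h(\frac1{12}\DD)$, where $h=\phi_b\circ B_\beta^{-1}$ and $h(0)=0$. By Lemma \ref{lem:univ}(iii),
\[
|z'|<\tfrac{12}{121}|h'(0)|<\tfrac7{64}|h'(0)| ,
\]
and hence $z'=\phi_b(\xi)$ with $|B_\beta(\xi)|<\frac17$. Finally, \eqref{eq:cross} gives
\[
|\phi_v^{-1}(z_v)|=|G_v(\zeta,\xi)|<\tfrac1{225}+\tfrac1{84}<\tfrac1{60}.
\]
So $z_v\in R_v$, which completes the induction.
\end{proof}

\end{document}
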